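# Stopping Is Enough: Optimal Early Stopping for Overlapping Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment harms part of a population, an experiment can be stopped for some participants and continued for others. Stopping late exposes people to harm, and stopping wrongly denies them a benefit for the rest of the experiment. We determine the optimal trade-off for $N$ arbitrary overlapping groups, with no model for the treatment effect. If every group's harm over $T$ arrivals must stay below $H$, the minimax benefit denied to a group is $(1+o(1))\,T\log N/(2H)$ over a wide range of $H$. An explicit design that only ever restricts enrollment attains this value, and designs that may reopen enrollment cannot improve even the constant. With $K$ arms and $N$ treatment rules, permanently closing arms and randomizing equally among the rest gives regret at most $5\sqrt{KT\log(2N)}$, the optimal order for unrestricted contextual bandits. With two arms and only $J$ checkpoints, the minimax regret of stopping over large classes has order $T^{(J+1)/(2J+1)}(\log N)^{J/(2J+1)}$.

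## 1 Introduction

Clinical trials and A/B tests are monitored so that they can end early if the treatment is harmful. Adam et al. [1] showed that monitoring the average effect often misses harm to a minority. Their method, CLASH, reweights a stopping test toward the participants who appear to be harmed. They suggest that an investigator may then stop for the harmed group alone, and they warn that protecting one group can cost another a useful treatment. Their theory concerns the alarm. It gives no guarantee for the decision that follows.

An example shows why this decision is hard. Suppose a drug appears to harm older patients and to help patients with a certain genotype. Some patients belong to both groups, and thousands of other groups could be defined from the same covariates. The data will not settle the sign of the effect in every intersection. Excluding all older patients may permanently shut out a subgroup that benefits, while waiting for certainty leaves the others exposed.

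In this paper, we ask for whom and when to stop, and how much is lost because stopping cannot be undone. We give three answers.

1. **The exact trade-off (Sec. 3).** A new design, TAPER, bounds both the harm and the denied benefit of every listed group in finite samples, and it controls unnecessary stopping. The product of the two bounds is asymptotically $\tfrac12T\log N$. This is optimal, including the constant, even among reversible enrollment designs.
2. **Stopping matches full adaptivity (Sec. 4).** For any finite class of treatment rules, closing arms and randomizing equally among those left attains the $\sqrt{KT\log N}$ regret of contextual bandits. This covers stopping for benefit, which [1] leaves to future work.
3. **The price of few checkpoints (Sec. 5).** For two arms we find the minimax regret with $J$ checkpoints, up to universal constants. A design that excludes a subgroup only once has worst-case regret of order at least $T^{2/3}$, however it chooses the subgroup and the time.

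Stopping to protect participants goes back to Anscombe [3], who considered a homogeneous population. Adaptive enrichment [20] and chiseling [7] narrow a population with the aim of valid testing. Among bandit algorithms, EXP4 [4] and Policy Elimination [9] handle arbitrary classes, but they use unequal assignment probabilities that move both up and down. The same is true of the arm-set method of [17]. Methods that discard arms and randomize equally have relied on smoothness [18], or on a correct model together with conditions such as a bounded disagreement coefficient [10]. Without these conditions, the latter method can have nearly linear regret [10, Prop. 1]. Apple tasting [15] trades off two kinds of mistakes under one-sided feedback, and [5] studies it with overlapping groups, but decisions there are reversible. In dose escalation, irreversibility provably worsens the rate [6]. To our knowledge, ours are the first optimal irreversible designs for arbitrary classes.

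The acceptable level of harm remains an ethical choice. Our results quantify what each choice costs in denied benefit.

## 2 Background and Setup

### 2.1 Randomized Experiment

Candidates $t=1,2,\dots$ are independent and identically distributed. Each has covariates $X_t\sim P$ in a space $\mathcal X$ and potential outcomes $Y_t(0),Y_t(1)\in[0,1]$. Larger outcomes are worse. The conditional average treatment effect is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, and we assume nothing about it.

Before candidate $t$ arrives, a *design* uses past data and its own randomness to choose a function $\pi_t:\mathcal X\to[0,1]$. The candidate is enrolled ($I_t=1$) with probability $\pi_t(X_t)$. An enrolled candidate receives a uniformly random treatment $D_t\in\{0,1\}$ and reveals $Y_t=Y_t(D_t)$. The score
$$Z_t=(2D_t-1)(2Y_t-1)\in[-1,1]$$
has conditional mean $\tau(X_t)$. Other candidates receive the control and reveal no outcome.

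### 2.2 Stopping with Heterogeneous Populations

A *stopping design* has $\pi_1\equiv1$ and $\pi_{t+1}(x)\le\pi_t(x)$ for all $t$ and $x$. A restriction, once made, is never relaxed.

The investigator lists a collection $\mathcal G$ of $N$ subsets of $\mathcal X$, including $\mathcal X$ itself. The groups may overlap, and $\tau$ need not be constant on them. For example, $\mathcal G$ could contain every conjunction of at most three conditions on 500 binary covariates, in which case $\log(2N)<22$.

We evaluate a design by two quantities for each group:
$$\mathrm{Harm}_T(G)=\sum_{t\le T}\int_G\pi_t\,\tau\,dP,\qquad \mathrm{Denied}_T(G)=\sum_{t\le T}\int_G(1-\pi_t)(-\tau)\,dP .$$
The first compares the group's outcomes with those under never enrolling it. The second compares them with those under always enrolling it. Both omit a common factor $1/2$ from randomization. When both are small, the group fares almost as well as under an oracle that decides at the outset, for that group alone, whether to stop or go.

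## 3 Tapered Allocation by Predicted Excess Risk (TAPER)

We first explain why identifying harmed groups before stopping fails. We then present TAPER and establish its optimality.

### 3.1 Motivation

Suppose a design promises that, with probability $1-\alpha$, it never restricts a group that benefits. Let $X$ be uniform on $10T$ cells, each a group, and let $\tau\equiv1/2$. A given cell is unseen with probability at least $0.9$. On that event, the design acts as it would if this one cell benefited. It therefore restricts the cell with probability at most $\alpha+0.1$, and
$$\mathbb E\,\mathrm{Harm}_T(\mathcal X)\ge(0.9-\alpha)T/2,$$
although $\log N=O(\log T)$. The same obstruction underlies [10, Prop. 1]. A useful design must tolerate some wrong restrictions and control their total cost.

With one group, this is easy: stop when $\sum_tZ_t$ reaches a budget $h$. The expected harm is at most $h+1$, whatever the effect. A treatment with benefit $b$ is stopped with probability at most $e^{-2bh}$, so the expected denied benefit is at most $Tbe^{-2bh}\le T/(2eh)$.

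TAPER gives every covariate profile such a budget. Most profiles are never observed, so the budget is spent by a *forecast* of harm. The forecast need not be accurate at any point. It only has to avoid two errors on each group: understating the group's total harm, and predicting harm where the group actually benefits.

### 3.2 Method

Fix $\alpha\in(0,1)$ and a budget $h\ge1$, and let $\lambda_j=2^{-j-1}$ for $j\ge1$. Each group has a sequence of *harm bettors* and one *benefit bettor*, with initial wealths
$$a_1(G,j)=\frac{\alpha}{2Nj(j+1)},\qquad b_1(G)=\frac1N .$$

**Stage 1: Forecast harm.** Set $m_t\equiv0$ until $\sum_{G,j}a_t(G,j)$ first reaches $1/2$. From then on, set
$$m_t(x)=\min\Big\{1,\ \tfrac12\operatorname{arsinh}\frac{A_t(x)}{B_t(x)}\Big\},\tag{1}$$
where $A_t(x)=\sum_{G\ni x}\sum_j\lambda_ja_t(G,j)$ and $B_t(x)=\sum_{G\ni x}b_t(G)$.

If candidate $t$ is enrolled, write $m=m_t(X_t)$ and update every $G\ni X_t$ by
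$$a_{t+1}(G,j)=a_t(G,j)\{1+\lambda_j(Z_t-m)\},\qquad b_{t+1}(G)=b_t(G)\,e^{-2mZ_t}.\tag{2}$$
All other wealths stay the same. The harm bettors wager that the forecast is too low. The benefit bettor wagers that it has the wrong sign.

**Stage 2: Taper enrollment.** Set $\pi_{t+1}=\pi_t\,(1-m_t/h)$. Summing over time gives
$$\sum_{s<t}\pi_s(x)\,m_s(x)=h\,\{1-\pi_t(x)\}.\tag{3}$$
This identity has two consequences. The total forecast harm at any profile is at most $h$. Also, a benefit bettor's expected log-growth is exactly $2h$ times the expected rate at which its group is denied benefit.

Choosing a forecast that prevents a pool of bettors from gaining is defensive forecasting [21, 8]. Bettors that act only on a group come from sleeping experts [11, 5], and auditing forecasts group by group is central to multicalibration [14]. The new step is the coupling (3), which turns guarantees on forecasts into guarantees on irreversible decisions.

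### 3.3 Properties

Our first theorem (proved in App. A.1) holds for every distribution and every sample size. Write
$$n_T(G)=\sum_{t\le T}\int_G\pi_t\,dP\le TP(G),\qquad \ell=\log\frac{4N\log_2^2(4T)}{\alpha}.$$

**Theorem 3.1** (TAPER protects every group).

(a) *If $\int_G\tau\,dP\le0$ for all $G\in\mathcal G$, then with probability at least $1-\alpha$, enrollment is never restricted.*

(b) *For all $G\in\mathcal G$ and all $T$,*
$$\mathbb E\,\mathrm{Denied}_T(G)\le\frac{T\log(2N)}{2h}.$$

(c) *With probability at least $1-\alpha$, simultaneously for all $G\in\mathcal G$ and all $T$,*
$$\mathrm{Harm}_T(G)\le hP(G)+10\sqrt{n_T(G)\,\ell}+8\ell .$$

A minority is charged only its share $hP(G)$ of the budget. If $\tau\ge\Delta>0$ on $G$, then $n_T(G)\le\mathrm{Harm}_T(G)/\Delta$, and (c) gives
$$\mathrm{Harm}_T(G)\le2hP(G)+116\,\ell/\Delta.$$
This holds however much the rest of the population benefits.

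The next theorem (proved in App. A.3) applies to all designs, including those that reopen enrollment.

**Theorem 3.2** (No design does better). *Let $(T,N,H)$ vary so that*
$$N\to\infty,\qquad H/T\to0,\qquad 1\le\frac{H^2}{T\log N}\le N^{o(1)}.$$
*Let $\mathcal X=\{0,1\}^{N-1}$, with groups $\mathcal X$ and $G_j=\{x:x^j=1\}$. Suppose a design satisfies $\mathbb P(\mathrm{Harm}_T(\mathcal X)>H)\le\alpha$ under every distribution. Then, for some distribution and some $j$,*
$$\mathbb E\,\mathrm{Denied}_T(G_j)\ge(1-\alpha-o(1))\,\frac{T\log N}{2H}.$$

Call a design *$H$-safe* if, under every distribution, $\max_G\mathrm{Harm}_T(G)\le H$ with probability at least $1-\alpha$. For a collection $\mathcal G$, consider the smallest worst-case value of $\max_G\mathbb E\,\mathrm{Denied}_T(G)$ among $H$-safe designs. Let $B^*$ be the supremum of this value over collections of $N$ groups.

**Corollary 3.3** (Irreversibility is free to first order). *In the regime of Thm. 3.2, suppose also that $H^2/(T\log N)\to\infty$, $\alpha\to0$, and $\log(1/\alpha)+\log\log T=O(\log N)$. Then*
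$$H\,B^*=\big(\tfrac12+o(1)\big)\,T\log N,$$
*and a stopping design attains this value.*

Indeed, TAPER with $h=H-10\sqrt{T\ell}-8\ell=(1-o(1))H$ is $H$-safe, and Thm. 3.1(b) then matches Thm. 3.2. The regime includes $N=T$ with $H=\sqrt T\log T$. It also includes $\log N\sim T^a$ with $H=T^b$, whenever $a>0$ and $(1+a)/2<b<1$. Its lower end is natural, because limiting unnecessary stopping already forces harm of order $\sqrt{T\log N}$ (Prop. B.2).

We add two notes. First, Prop. B.1 gives a variant with a high-probability bound on denied benefit, and another with yes-or-no eligibility. Second, if $P$ is known, an infinite collection can be replaced by a $1/T$-net in $L^1(P)$. This changes both metrics by at most $1$, and it gives $\log N=O(d\log T)$ for VC dimension $d$ [13].

## 4 Stopping with Several Arms

Whether outcome-adaptive randomization improves on equal randomization is a long-running question in trial design [16]. We show that, in worst-case regret over large classes of treatment rules, it gains at most a constant factor over equal randomization with subgroup stopping.

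**Setup.** There are $K\ge2$ arms, with outcomes $Y(i)\in[0,1]$ and conditional means $\nu_i(x)$. A stopping design now maintains nonempty sets of open arms
$$\{1,\dots,K\}=\mathcal O_1(x)\supseteq\mathcal O_2(x)\supseteq\cdots$$
and draws $D_t$ uniformly from $\mathcal O_t(X_t)$. With two arms, closing the treatment is stopping for harm, and closing the control is stopping for benefit.

A *rule* is a map $f$ from a group $G_f\subseteq\mathcal X$ to the arms. We are given $N$ rules, none of which need be optimal, and define
$$\mathrm{Reg}_T(f)=\mathbb E\sum_{t\le T}\mathbf 1\{X_t\in G_f\}\big\{Y_t(D_t)-Y_t(f(X_t))\big\}.$$
When every $G_f=\mathcal X$, this is the usual regret of agnostic contextual bandits.

**Method.** Let $L=\log(2N)$. If $T<4KL$, close nothing. Otherwise put $\lambda=\sqrt{L/(KT)}$ and $h=\sqrt{2TL/K}$.

Whenever an arm is closed at $x$, we name an open successor, and every rule that used the closed arm at $x$ switches to it. Let $f_t$ be rule $f$ after all switches so far, so that $f_t(x)\in\mathcal O_t(x)$. Each rule has two wealths $a_f$ and $b_f$, both initially $1$.

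At time $t$ and profile $x$, let $k=|\mathcal O_t(x)|$. For an open arm $i$, let $A_i$ and $B_i$ be the sums of $a_f$ and $b_f$ over rules with $x\in G_f$ and $f_t(x)=i$. With sums running over open arms, define
$$v_i=\lambda\Big(\sum_jA_j-kA_i\Big),\qquad m_i=\min\Big\{1,\frac{2v_i^+}{B_i}\Big\},\qquad q_i=\frac{v_i^-}{\sum_jv_j^-}.\tag{4}$$
Here $v^\pm=\max\{\pm v,0\}$. By convention, $m_i=0$ if $v_i\le0$, $m_i=1$ if $v_i>0=B_i$, and $q$ is uniform if $v=0$. The number $m_i$ forecasts the excess risk of arm $i$.

After observing $(X_t,D,Y)$, evaluate (4) at $X_t$. For each rule with $X_t\in G_f$, put $c=f_t(X_t)$ and update
$$\begin{aligned}a_f&\leftarrow a_f\,\big[1+\lambda(1-k\mathbf 1\{D=c\})(Y-m_D)\big],\\ b_f&\leftarrow b_f\,\big[1+\tfrac12m_c\,(q_D-\mathbf 1\{D=c\})(Y-m_D)\big].\end{aligned}\tag{5}$$
Finally, at every $x$, close at most one arm: close $i$ with successor $j$ with probability $m_iq_j/(kh)$. This step uses the values of (4) from before the update. One fresh uniform random number serves all profiles.

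The following theorem is proved in App. A.4.

**Theorem 4.1** (Stopping matches full adaptivity). *For every distribution and every set of $N$ rules, this stopping design satisfies*
$$\max_f\mathrm{Reg}_T(f)\le5\sqrt{KT\log(2N)}.$$
*Conversely, there is a universal $C$ such that, if $N\ge K^C$ and $T\ge CK\log N$, some set of $N$ rules forces worst-case regret at least $\frac15\sqrt{KT\log N}$ on every adaptive design.*

Lower bounds of this type are known [2]. We include this one because it follows quickly from our lemma for Thm. 3.2.

## 5 Stopping with Few Checkpoints

Many trials can be amended only a few times. Take $K=2$, and call a change of the open sets an *amendment*. One amendment may affect any number of profiles. For $N\ge2$, $T\ge L=\log(2N)$ and $J\ge1$, put
$$\rho=(T/L)^{1/(2J+1)},\qquad R_J=T^{\frac{J+1}{2J+1}}L^{\frac J{2J+1}}=\sqrt{\rho TL}=T\rho^{-J}.$$
The next theorem is proved in App. A.5.

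**Theorem 5.1** (The price of few checkpoints).

(a) *For any $N$ rules, some stopping design that amends only at $J$ fixed checkpoints has regret at most $13R_J$.*

(b) *If $N\ge(8T)^4$, there are $N$ rules for which every stopping design with $J$ fixed checkpoints has worst-case regret at least $R_J/300$.*

(c) *If also $\rho\ge2$, there are at most $N$ rules for which every stopping design with at most $J$ amendments, made at data-dependent times, has worst-case regret at least $R_J/\{128(J+1)^2\}$.*

Part (c) with $J=1$ covers every procedure that waits for an alarm and then excludes one estimated group, as in [1, Sec. 3.4]. By (a) and (b), order $\log(T/L)$ checkpoints are necessary and sufficient for regret $O(\sqrt{TL})$.

Heterogeneity changes the exponent. In a homogeneous population, $J$ checkpoints give regret $T^{1/(2-2^{-J})}$ up to logarithms, so order $\log\log T$ checkpoints give nearly optimal regret [19]. With three checkpoints, the exponent rises from $8/15$ to $4/7$.

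## 6 Discussion and Limitations

An experiment can protect many overlapping groups optimally without identifying who is harmed and without reversing a decision. To do so, it must be able to tighten eligibility repeatedly.

Our work has several limitations. First, the metrics are net effects within listed groups, so harm to an unlisted subset can be offset by benefit to others. Second, optimality is in the worst case over collections of a given size, and particular collections may be easier. Third, the designs keep wealths for every group, and evaluating a new profile requires replaying their history. An implementation using only a regression oracle remains open. Fourth, we assume bounded, promptly observed outcomes and a stable population. Finally, Secs. 4 and 5 bound expected regret and do not control the probability of unnecessary stopping. We do not treat stopping for futility.

## A Proofs

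Let $\mathcal F_t$ be the history through candidate $t$, including the randomness used to choose the design's next state. We use Ville's inequality: a nonnegative supermartingale started at $w$ ever reaches $c$ with probability at most $w/c$. We also use
$$\log(1+u)\ge u-u^2,\qquad (1+u)^{-1}\le1-u+2u^2\qquad(u\ge-\tfrac12).\tag{6}$$

### A.1 Proof of Thm. 3.1: TAPER protects every group

**Total wealth never exceeds 2.** Until the threshold $1/2$ is reached, the benefit wealths total $1$, and the harm wealths grow by a factor of at most $5/4$ per step. The total is therefore below $2$ up to and including that time.

For $m\in[0,1]$ and $z\in[-1,1]$, convexity gives
$$e^{-2mz}\le\cosh2m-z\sinh2m\le1-(z-m)\sinh2m,$$
where the second step uses $\cosh2m-1=\tanh m\,\sinh2m\le m\sinh2m$. Each later update (2) thus changes the total wealth by at most
$$(Z_t-m)\{A_t(X_t)-B_t(X_t)\sinh2m\}.$$
If $m<1$, the second factor is zero by (1). If $m=1$, it is nonnegative and the first factor is nonpositive. So the total never increases again.

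**Part (a).** Until the threshold is reached, $m_t\equiv0$ and $\pi_t\equiv1$. The total harm wealth then has conditional mean increment $\sum_{G,j}\lambda_ja_t(G,j)\int_G\tau\,dP\le0$. It starts at $\alpha/2$, so Ville's inequality for the stopped process shows that it reaches $1/2$ with probability at most $\alpha$.

**Part (b).** Since $b_t(G)\le2$, on every path
$$-2\sum_{s<t}I_s\mathbf 1_G(X_s)\,m_s(X_s)Z_s\le\log(2N).$$
Given $\mathcal F_{s-1}$, the $s$th summand has mean $\int_G\pi_sm_s\tau\,dP$. Taking expectations and using (3),
$$2h\,\mathbb E\int_G(1-\pi_t)(-\tau)\,dP\le\log(2N).$$
Now sum over $t\le T$.

**Part (c).** Fix $G$ and $j$, and let $\ell_j=\log\{4Nj(j+1)/\alpha\}$. Put $\xi_t=I_t\mathbf 1_G(X_t)\{Z_t-m_t(X_t)\}$. Then $|\xi_t|\le2$, its conditional mean is $\mu_t=\int_G\pi_t(\tau-m_t)\,dP$, and its conditional second moment is at most $4\int_G\pi_t\,dP$. By (6),
$$\exp\Big\{\lambda_j\sum_{t\le T}\mu_t-8\lambda_j^2n_T(G)\Big\}\prod_{t\le T}(1+\lambda_j\xi_t)^{-1}$$
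is a supermartingale in $T$. Since $\sum_{G,j}e^{-\ell_j}\le\alpha$, with probability at least $1-\alpha$ each of these processes stays below its $e^{\ell_j}$. The wealth bound gives $\prod_{t\le T}(1+\lambda_j\xi_t)\le e^{\ell_j}$. Hence, for all $G$, $j$ and $T$,
$$\sum_{t\le T}\mu_t\le2\ell_j/\lambda_j+8\lambda_jn,\qquad n=n_T(G).$$

We have $\ell_j\le\ell$ whenever $2^j\le2T$. If $n\le4\ell$, take $j=1$, which gives at most $8\ell+4\sqrt{n\ell}$. Otherwise take $\lambda_j\in\big(\frac14\sqrt{\ell/n},\frac12\sqrt{\ell/n}\big]$. This choice has $2^j\le2\sqrt T$ and gives at most $10\sqrt{n\ell}$. Finally, (3) gives
$$\mathrm{Harm}_T(G)-\sum_{t\le T}\mu_t=\sum_{t\le T}\int_G\pi_tm_t\,dP\le hP(G).\qquad\square$$

### A.2 A lemma on hidden groups

The next lemma shows that, below an information threshold, an adaptive design cannot concentrate on a hidden group. It is a sequential form of the truncated second-moment argument used in soft covering [12].

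Let $X=(X^1,\dots,X^M)$ have i.i.d. coordinates. Let $\mathcal A$ be a set of *informative actions*, with $P(X^j=a)=p\le1/2$ for each $a\in\mathcal A$. Thus $|\mathcal A|\,p\le1$. Put $u_j(a,x)=\mathbf 1\{x^j=a\}-p$. For fixed $a$, the functions $u_j(a,\cdot)$ are orthogonal in $L^2(P)$ and have squared norm at most $p$.

An informative action returns $Z\in\{-1,1\}$. Its mean is $\Delta$ under $\mathbb P_0$ and $\Delta-\gamma u_j(a,x)$ under $\mathbb P_j$. Other actions return nothing. For an arbitrary adaptive design with action probabilities $\pi_t(a\mid x)$, define the predictable processes
$$S_t=\sum_{s\le t}\sum_{a\in\mathcal A}\int\pi_s(a\mid x)\,dP,\qquad S_t^j=\sum_{s\le t}\sum_{a\in\mathcal A}\int_{\{x^j=a\}}\pi_s(a\mid x)\,dP .$$

**Lemma A.1** (A hidden group gets only its share). *For each $\epsilon\in(0,1/4)$ there is $C_\epsilon$ with the following property. Suppose $\Delta\ge0$, $\gamma>0$, $\Delta+\gamma\le\epsilon$, $0<n\le T$, and*
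$$np\gamma^2\le2(1-3\epsilon)\log M,\qquad \log M\ge C_\epsilon\log\frac T{np}.$$
*Then*
$$\frac1M\sum_j\mathbb P_j\big(S_T^j\le(1+\epsilon)pn\big)\ge\mathbb P_0(S_T\le n)-\epsilon.$$

*Proof.* Put $Q=T/(np)\ge2$. Let $\Lambda_t^j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on $\mathcal F_t$. An informative step multiplies it by $1-\gamma u_jZ/(1+\Delta Z)\le2$. Let $\sigma_j$ be the largest $t\in\{0,\dots,T\}$ such that
$$\Lambda_s^j\le M^{1-\epsilon}\ \text{ for all }s<t,\qquad S_t\le n,\qquad S_t^j\le(1+\epsilon)pn .$$
These conditions are predictable and monotone in $t$. So $\sigma_j$ is a stopping time, and $\Lambda^j_{\sigma_j}\le2M^{1-\epsilon}$.

If $\sigma_j=T$, the desired event holds. Otherwise, let $E_j^i$ be the event that condition $i$ is the first of the three listed that fails at $\sigma_j+1$. These events belong to $\mathcal F_{\sigma_j}$, so $\mathbb P_j(E_j^i)=\mathbb E_0[\Lambda^j_{\sigma_j};E_j^i]$.

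**First condition.** We have
$$\sum_{t\le\sigma_j}\sum_{a\in\mathcal A}\int\pi_t(a\mid x)\,u_j^2\,dP=(1-2p)S^j_{\sigma_j}+p^2S_{\sigma_j}\le(1+\epsilon)pn .$$
Two laws on $\{-1,1\}$ with means $r,r'\in[-\epsilon,\epsilon]$ have Kullback–Leibler divergence at most $(r-r')^2/\{2(1-\epsilon^2)\}$. Their log-likelihood ratio is at most $|r-r'|/(1-\epsilon)$ in absolute value. Under $\mathbb P_j$, the compensator of $\log\Lambda^j_{\sigma_j}$ is therefore at most
$$\frac{np\gamma^2}{2(1-\epsilon)}\le(1-2\epsilon)\log M .$$
Its martingale part has variance at most $(1+\epsilon)np\gamma^2/(1-\epsilon)^2\le2\log M$. Chebyshev's inequality gives $\mathbb P_j(E_j^1)\le2/(\epsilon^2\log M)$.

**Second condition.** The process $W_t=M^{-1}\sum_j\Lambda^j_{t\wedge\sigma_j}$ is a $\mathbb P_0$-martingale with mean $1$. Put $c_j=\Lambda^j_{t-1}\mathbf 1\{\sigma_j\ge t\}\le M^{1-\epsilon}$. Note that $\mathbb E_0(1+\Delta Z)^{-2}=(1-\Delta^2)^{-1}\le2$. Using $\pi_t\le1$ and orthogonality,
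$$\mathbb E_0[(W_t-W_{t-1})^2\mid\mathcal F_{t-1}]\le\frac{2\gamma^2|\mathcal A|\,p}{M^2}\sum_jc_j^2\le2\gamma^2M^{-\epsilon}W_{t-1}.$$
Thus $\operatorname{Var}_0W_T\le2T\gamma^2M^{-\epsilon}\le4QM^{-\epsilon}\log M$. Since $E_j^2\subseteq\{S_T>n\}$,
$$\frac1M\sum_j\mathbb P_j(E_j^2)\le\mathbb E_0[W_T;S_T>n]\le\mathbb P_0(S_T>n)+(4QM^{-\epsilon}\log M)^{1/2}.$$

**Third condition.** Let $\sigma$ be the last $t\le T$ with $S_t\le n$, and put $g_a=\sum_{t\le\sigma}\pi_t(a\mid\cdot)$. Then $\sum_ag_a\le T$ and $S^j_\sigma-pS_\sigma=\sum_a\langle g_a,u_j(a,\cdot)\rangle$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_j(S_\sigma^j-pS_\sigma)^2\le|\mathcal A|\,p\sum_a\|g_a\|^2\le T^2 .$$
On $E_j^3$ we have $S^j_\sigma-pS_\sigma>\epsilon pn$. So on any path, at most $Q^2/\epsilon^2$ of the events $E_j^3$ occur. Since $\Lambda^j_{\sigma_j}\le2M^{1-\epsilon}$,
$$\frac1M\sum_j\mathbb P_j(E_j^3)\le2Q^2M^{-\epsilon}/\epsilon^2.$$

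Because $2\le Q\le M^{1/C_\epsilon}$, the three error terms sum to at most $\epsilon$ once $C_\epsilon$ is large. $\square$

### A.3 Proof of Thm. 3.2: No design does better

Let the outcomes be binary, with means $(1+\tau)/2$ under treatment and $(1-\tau)/2$ under control. An enrolled candidate's data are then equivalent to $Z\in\{-1,1\}$ with mean $\tau(X)$, together with an independent fair coin. Lem. A.1 applies, with enrollment as the single informative action $a=1$.

Fix $\epsilon\in(0,1/4)$ and set
$$M=N-1,\quad n=\epsilon T,\quad\Delta=\frac Hn,\quad\gamma=2\Delta,\quad p=\frac{(1-3\epsilon)\,\epsilon\,T\log M}{2H^2}\le\frac\epsilon2 .$$
Then $np\gamma^2=2(1-3\epsilon)\log M$, $\Delta\to0$, and $T/(np)=M^{o(1)}$. The lemma's conditions therefore hold eventually.

Under $\mathbb P_0$, we have $\mathrm{Harm}_T(\mathcal X)=\Delta S_T$, so $\mathbb P_0(S_T\le n)\ge1-\alpha$. Hence some $j$ satisfies
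$$\mathbb P_j(S_T^j\le2\epsilon pT)\ge1-\alpha-\epsilon.$$
Under $\mathbb P_j$, the effect on $G_j$ is $-(1-2p)\Delta$. So $\mathrm{Denied}_T(G_j)=(1-2p)\Delta\,(pT-S_T^j)\ge0$, and
$$\mathbb E_j\,\mathrm{Denied}_T(G_j)\ge(1-\alpha-\epsilon)^+(1-\epsilon)(1-2\epsilon)\,\Delta pT .$$
Since $\Delta pT=(1-3\epsilon)T\log M/(2H)$ and $\epsilon$ is arbitrary, the theorem follows. $\square$

### A.4 Proof of Thm. 4.1: Stopping matches full adaptivity

If $T<4KL$, the upper bound exceeds $T$ and is trivial. Otherwise $\lambda K\le1/2$ and $h\ge1$. All factors in (5) then lie in $[1/2,3/2]$, and the closing probabilities at each profile sum to at most $1$. Also $m_iq_i=0$, so a successor always differs from the closed arm.

**Total wealth never increases.** Summing (5) over rules, the change in total wealth is
$$(Y-m_D)\Big\{v_D-\tfrac12B_Dm_D+\tfrac12q_D\sum_iB_im_i\Big\}.$$
Suppose $v_D>0$, so that $q_D=0$. If $m_D<1$, the braces vanish. If $m_D=1$, they are nonnegative and $Y-m_D\le0$.

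Suppose instead $v_D\le0$, so that $m_D=0$ and $Y-m_D\ge0$. We have $\frac12B_im_i\le v_i^+$, and $\sum_iv_i^+=\sum_iv_i^-$ because $\sum_iv_i=0$. The braces are thus at most $v_D+v_D^-=0$.

Every wealth therefore stays at most $2N=e^L$.

Now fix a rule $f$. At time $t$ and profile $x\in G_f$, write $c=f_t(x)$. Let $\bar\nu$ and $\bar m$ be averages over the open arms, and let $\nu_q=\sum_iq_i\nu_i$.

**Cost of the arms left open.** Write the factor for $a_f$ as $1+u$. Given $\mathcal F_{t-1}$ and $X_t=x$,
$$\mathbb Eu=\lambda(\bar\nu-\nu_c-\bar m+m_c),\qquad\mathbb Eu^2\le\lambda^2(k-1).$$
By (6), the wealth bound, and $m_c\ge0$,
$$\mathbb E\sum_{t\le T}\int_{G_f}(\bar\nu-\nu_c-\bar m)\,dP\le L/\lambda+\lambda KT .$$
At each step, an arm is closed at $x$ with conditional probability $\bar m/h$. At most $K-1$ arms are ever closed there, so $\mathbb E\sum_t\bar m\le hK$. Therefore
$$\mathbb E\sum_{t\le T}\int_{G_f}(\bar\nu-\nu_{f_t})\,dP\le hK+L/\lambda+\lambda KT.\tag{7}$$

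**Cost of the arms closed.** Write the factor for $b_f$ as $1+u$. Since $\sum_iq_im_i=0$,
$$\mathbb Eu=\frac{m_c}{2k}(\nu_q-\nu_c+m_c),\qquad\mathbb Eu^2\le\frac{m_c^2}{2k}.$$
By (6), $\mathbb E\log(1+u)\ge m_c(\nu_q-\nu_c)/(2k)$. On the other hand, the closing step gives
$$\mathbb E\big[\nu_{f_{t+1}(x)}(x)-\nu_{f_t(x)}(x)\mid\mathcal F_{t-1}\big]=\frac{m_c(\nu_q-\nu_c)}{kh}.$$
Integrate over $G_f$ and telescope. With $b_f$ evaluated at time $t$, this yields
$$\mathbb E\int_{G_f}(\nu_{f_t}-\nu_f)\,dP\le\frac2h\,\mathbb E\log b_f\le\frac{2L}h.\tag{8}$$

Adding (7) and the sum of (8) over $t\le T$,
$$\mathrm{Reg}_T(f)\le hK+\frac L\lambda+\lambda KT+\frac{2TL}h=(2+2\sqrt2)\sqrt{KTL}\le5\sqrt{KTL}.$$

**Lower bound.** Let the coordinates of $X$ be uniform on the arms, let $Y=(1+Z)/2$, and let rule $j$ be $x\mapsto x^j$. Apply Lem. A.1 with all arms informative and
$$M=N,\quad p=1/K,\quad n=T,\quad\Delta=0,\quad\epsilon=0.1,\quad\gamma^2=1.4K\log N/T.$$
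Its conditions hold for large $C$. Since $S_T=T$, some $j$ has $S_T^j\le0.55T$ with $\mathbb P_j$-probability at least $0.9$. The regret against rule $j$ is
$$\tfrac\gamma2\,\mathbb E_j(T-S_T^j)\ge0.2\,\gamma T\ge\tfrac15\sqrt{KT\log N}.\qquad\square$$

### A.5 Proof of Thm. 5.1: The price of few checkpoints

Write $R=R_J$.

**Part (a).** The real trial follows a slowed-down copy of the design of Sec. 4, which we call the shadow design. Let $k=\lceil\rho\rceil$ and $n=\lceil R\rceil\le T$. Write $T=n_0+kT'$ with integers $n\le n_0<n+k$ and $T'\ge0$. Split $\{1,\dots,T'\}$ into consecutive blocks of sizes $n,nk,nk^2,\dots$, truncating the last, and call the resulting sizes $n_1,n_2,\dots$. Since $T'\le T/k\le nk^{J-1}$, there are at most $J$ blocks.

Run the shadow design, with horizon $T'$, on the first $T'$ participants. The real trial keeps both arms open for $n_0$ participants. Its stage $j\ge1$ then lasts $kn_j$ participants and uses the shadow sets $\mathcal O_{s_j}$, where $s_j$ is drawn independently and uniformly from block $j$.

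These sets are available in time, because
$$n_0+k(n_1+\dots+n_{j-1})\ge n_1+\dots+n_j.$$
The same inequality shows that the real open sets always contain the current shadow sets. So if the shadow has two open arms at $X_t$, the real assignment is uniform on both. If it has one, the updates (5) are trivial and need no outcome. The shadow thus has the law analyzed in Thm. 4.1, whatever the values $s_j$.

Averaging over $s_j$, the real regret in stage $j$ equals $k$ times the shadow regret in block $j$. Since $k\le2\rho\le2R$, the total is at most
$$n_0+5k\sqrt{2T'L}\le R+k+5\sqrt{2kTL}\le13R .$$

**Two inequalities for the lower bounds.** Label the arms $0$ and $1$. Arm $0$ has a Bernoulli$(1/2)$ outcome, and arm $1$ has outcome $(1+Z)/2$ with $Z\in\{-1,1\}$. Consider a stratum of mass $\omega$. On it, the covariates $x^1,\dots,x^M$ are i.i.d. Bernoulli$(p)$ with $p\le1/2$, and outside it they are zero. Put $u_j=x^j-p$.

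Under $\mathbb P_0$, the mean of $Z$ is $\Delta\in(0,1/4]$ on the stratum and positive elsewhere. Under $\mathbb P_j$, the mean on the stratum changes to $\Delta-4\Delta u_j$. The constant rule $0$ is pointwise optimal under $\mathbb P_0$, and the rule $x\mapsto x^j$ is pointwise optimal under $\mathbb P_j$.

Suppose a stopping design has regret at most $r$ in all these cases. Let $w_t$ be the fraction of the stratum on which arm $1$ is open after $t$ participants. Each use of arm $1$ there costs $\Delta/2$ under $\mathbb P_0$, and $w_t$ is nonincreasing. Therefore
$$\mathbb E_0w_{t-1}\le\frac{4r}{t\omega\Delta}\qquad(1\le t\le T).\tag{9}$$
We also claim that, if $t\le T/2$ and $36\,t\omega p\Delta^2\le\log M$, then
$$\mathbb E_0w_t\ge1-\frac{4r}{T\omega p\Delta}-\frac2{\sqrt p\,M^{1/4}}.\tag{10}$$

To prove this, let $g(x)$ indicate that arm $1$ is open after $t$ participants, and take inner products under $P$ conditioned on the stratum. Under $\mathbb P_j$, each later participant with $x^j=1$ and $g=0$ costs at least $\Delta/2$. So
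$$\frac{4r}{T\omega\Delta}\ge\mathbb E_j\big[p(1-w_t)-\langle g,u_j\rangle\big].\tag{11}$$
Let $\Lambda_j$ be the likelihood ratio of the complete data $(X_s,Z_s)_{s\le t}$. Orthogonality gives $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$, and
$$\mathbb E_0\Lambda_j^2\le(1+18\,\omega p\Delta^2)^t\le\sqrt M.$$
The average of the $\Lambda_j$ thus has variance at most $M^{-1/2}$, so $M^{-1}\sum_j\mathbb E_jw_t\le\mathbb E_0w_t+M^{-1/4}$. Bessel's inequality gives $\sum_j\langle g,u_j\rangle^2\le p$, and then Cauchy–Schwarz gives
$$\frac1M\sum_j\mathbb E_0\big[\Lambda_j\langle g,u_j\rangle\big]\le\sqrt p\,M^{-1/4}.$$
Averaging (11) over $j$ and dividing by $p$ proves (10).

**Part (b).** Take $\omega=1$ and $M=N-1$, so that $L\le2\log M$. Suppose the worst-case regret is at most $r=R/300$. Let the checkpoints be $0=t_0<t_1<\dots<t_J<t_{J+1}=T$, where the two endpoints are added for notation. The argument is the same if there are fewer checkpoints.

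Consider consecutive times $t=t_i\le T/2$ and $t'=t_{i+1}$, and suppose $t'\ge128r$. Put
$$\Delta=\frac{32r}{t'}\le\frac14,\qquad p=\min\Big\{\frac12,\frac{\log M}{36\,t\Delta^2}\Big\}\ge\frac1T ,$$
with $p=1/2$ if $t=0$. Since $w_{t'-1}=w_t$, inequality (9) gives $\mathbb E_0w_t\le1/8$. The last term of (10) is at most $1/4$, because $M\ge4096T^2$. Hence $4r/(Tp\Delta)\ge1/2$, that is, $p\le t'/(4T)$.

In particular $p<1/2$, so $t>0$ and $p=\log M/(36\,t\Delta^2)$. Rearranging gives
$$t'\le\frac{9216\,r^2}{T\log M}\,t\le\rho t .$$
We have shown that $t_{i+1}\le\max\{128r,\rho t_i\}$ whenever $t_i\le T/2$. By induction, the first $t_i$ exceeding $T/2$ is at most $128r\rho^J=128T/300<T/2$, a contradiction.

**Part (c).** Use strata $i=0,\dots,J$, each of mass $\omega=1/(J+1)$. Give each its own $M=\lfloor(N-1)/(J+1)\rfloor$ covariates and rules. Set
$$\Delta_i=\tfrac14\rho^{-i},\qquad p_i=\tfrac12\rho^{i-J},\qquad t_0=0,\qquad t_i=\lfloor T\rho^{i-J-1}\rfloor\quad(1\le i\le J+1).$$
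Since $\rho\ge2$, we have $t_J\le T/2$ and $J+1\le\sqrt T$. Hence $M\ge N/(2\sqrt T)\ge2048\,T^{7/2}$ and $\log M\ge\frac34L$. For each stratum $i$,
$$36\,t_i\omega p_i\Delta_i^2\le\tfrac9{16}L\le\log M,\qquad Tp_i\Delta_i=R/8,\qquad t_{i+1}\Delta_i\ge R/8 .$$
Also $p_i\ge1/(2\sqrt T)$, so the last term of (10) is at most $1/\{2(J+1)\}$.

Let $r$ be the worst-case regret, and let $w_t^i$ be the open fraction of stratum $i$. By (9) and (10),
$$\mathbb E_0\big[w^i_{t_i}-w^i_{t_{i+1}-1}\big]\ge1-\frac{64(J+1)r}R-\frac1{2(J+1)}.$$
The difference inside the expectation is at most $1$. It is positive only if an amendment occurs strictly between $t_i$ and $t_{i+1}$. These $J+1$ windows are disjoint, so the differences sum to at most $J$ on every path. Summing over $i$ gives $64(J+1)^2r/R\ge1/2$. $\square$

## B Additional Theoretical Results

**Proposition B.1** (Two variants of TAPER).

(i) *Replace the benefit factor in (2) by $1-m(Z_t-m)/8$, and replace (1) by $m_t=\min\{1,8A_t/B_t\}$. Then Thm. 3.1(a) and (c) still hold. With probability at least $1-\alpha$, also $\mathrm{Denied}_T(G)\le16\,T\log(2N/\alpha)/h$ for all $G$ and $T$.*

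(ii) *Instead replace Stage 2 by $\pi_{t+1}=\pi_t\mathbf 1\{U_t>m_t/h\}$, with independent uniform $U_t$, so that eligibility is given by nested sets. Then Thm. 3.1(a) and (b) still hold, and $\mathbb E\,\mathrm{Harm}_T(G)\le hP(G)+10\sqrt{TP(G)\ell}+8\ell$.*

*Proof.* (i) After the threshold, the total wealth changes by $(Z_t-m)(A_t-B_tm/8)\le0$. So the proofs of (a) and (c) are unchanged. Write the benefit factor of $G$ as $1+u_t$, where $|u_t|\le I_t\mathbf 1_G(X_t)\,m/4$. By (6),
$$\mathbb E[(1+u_t)^{-1}\mid\mathcal F_{t-1}]\le1+\frac18\int_G\pi_tm_t\tau\,dP.$$
By (3), the process
$$\exp\Big\{\frac h8\int_G(1-\pi_t)(-\tau)\,dP\Big\}\prod_{s<t}(1+u_s)^{-1}$$
is then a supermartingale. With probability at least $1-\alpha$, it stays below $N/\alpha$ for every $G$. Combine this with $\prod_{s<t}(1+u_s)\le2N$ and sum over $t$.

(ii) The wealth bound is unchanged. Now $\mathbb E[\pi_t-\pi_{t+1}\mid\mathcal F_{t-1}]=\pi_tm_t/h$, so (3) holds in expectation, which is all that (b) uses. The wealth bound and (6) give $\mathbb E\sum_t\mu_t\le\ell_j/\lambda_j+4\lambda_jTP(G)$. Choose $j$ as in App. A.1, with $n=TP(G)$. $\square$

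**Proposition B.2** (Limiting unnecessary stopping forces harm). *Take the groups of Thm. 3.2, with $M=N-1\ge2$ and $\log M\le2T$. For any design satisfying Thm. 3.1(a), there are a distribution and a group with $\mathrm{Harm}_T(G)\ge\sqrt{(T\log M)/8}$ with probability at least $1-\alpha-M^{-1/4}$.*

*Proof.* Use fair-coin covariates and the binary outcomes of App. A.3. Let $\tau\equiv0$ under $\mathbb P_0$ and $\tau=\gamma(x^j-\frac12)$ under $\mathbb P_j$, where $\gamma^2=2\log M/T$. The complete-data likelihood ratios satisfy $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$ and $\mathbb E_0\Lambda_j^2=(1+\gamma^2/4)^T\le\sqrt M$. Their average thus has variance at most $M^{-1/2}$. So under some $\mathbb P_j$, enrollment is unrestricted through time $T$ with probability at least $1-\alpha-M^{-1/4}$. On that event, $\mathrm{Harm}_T(G_j)=T\gamma/4=\sqrt{(T\log M)/8}$. $\square$
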